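# The Minimum Error of Multi-user Pufferfish Privacy for Bounded Sums under a Known Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a sum can be published under pufferfish privacy. Each of $n$ independent users contributes a vector in the unit ball of $\mathbb R^d$ and has a finite-valued secret that is part of the user's record. The distributions are arbitrary, and the curator and the adversary share one prior.

For Rényi pufferfish privacy of any finite order $\alpha\ge2$, we show that the minimum mean squared error over *all* mechanisms equals the value of an explicit convex program. The equality holds up to factors $1\pm\gamma$ in the privacy level and in the error, and an additive $O_{\alpha,\gamma}(d\log^2n)$. For pure pufferfish privacy with $\epsilon\le1$, the same holds with a factor $O(\sqrt{\log n})$ in the level. Neither that factor nor an additive term of order $d$ can be removed.

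The program constrains only the conditional means given the secrets. In particular, secrets that do not move these means can be hidden perfectly, with $\epsilon=0$, at error $O(d\log^2n)$. The upper bounds use a new mechanism that visits the users in a hidden random order and keeps the running total exactly Gaussian.

## 1 Introduction

Pufferfish privacy [1] lets a curator name the secrets to protect and take credit for what the adversary does not know. Its basic example is a sum over independent users who may be present or absent. Ding, Lu, Yang and Zhang [2] calibrate Laplace noise in this system to hide a user's value, presence or distribution. Their conditions are sufficient, and the main ones involve only the protected user. They ask when the presence probabilities matter, how the answer depends on the Rényi order, and how Gaussian noise should be used. Behind these questions is a more basic one: what is the least error that privacy requires?

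Work on calibration mostly bounds this error from above. This includes the Wasserstein and Kantorovich mechanisms [3, 4], their relaxation [5] and their Rényi versions [6, 7]. It is also known that the other users' randomness can replace noise [8]. When the query answer is assumed Gaussian, or a Gaussian mixture, this can be quantified [9, 10, 11]; for example, [10, Theorem 4.4] gives a condition on a Mahalanobis distance. The same distance governs the asymptotic membership leakage of a mean with independent coordinates [12]. These results analyze particular mechanisms.

Optimality over all mechanisms has been studied for a single counting query [1, Section 7.1], and through second-moment bounds for one secret variable [13]. Outputs that are independent of each individual record are studied in [14]. For differential privacy there is a geometric theory of near-optimal error for linear queries [15, 16, 17]. To our knowledge, no counterpart was known for the multi-user pufferfish system.

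We give one, for independent bounded contributions and a single known prior. The main contributions are as follows.

1. **Minimum error.** A convex program $U(\mu)$ gives the minimum error under Rényi pufferfish privacy of finite order $\alpha\ge2$, at level $\mu=\sqrt{2\epsilon/\alpha}$, up to factors $1\pm\gamma$ and an additive $O_{\alpha,\gamma}(d\log^2n)$. For pure privacy with $\epsilon\le1$, it does so up to a factor $O(\sqrt{\log n})$ in the level (Theorem 3). No constant depends on the distributions or on the alphabet sizes.
2. **Closed form.** Up to absolute constants in the level and the value, $U(\mu)$ is the total squared distance from the users' conditional means to $\mu$ times the covariance ellipsoid of the sum (Proposition 1). For identical scalar users with binary secrets we compute $U$ exactly, including its dependence on the presence probability.
3. **A mechanism.** At error $O(d\log^2n)$, a sum of independent bounded vectors can be released so that the output is exactly Gaussian and each user's leakage is controlled by that user's conditional means alone (Theorem 1).

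The lower bound combines Hájek's projection [18] with a $\chi^2$ argument of the kind used in [17]. The mechanism draws on two earlier ideas. One is Zhai's step-by-step use of Talagrand's inequality in the central limit theorem [19]. The other is averaging the privacy loss over a random position, as in amplification by iteration [20].

**Organization.** Sections 2 and 3 give the definitions and the system. Section 4 constructs the mechanism, and Section 5 bounds the minimum error. Section 6 treats the secret sets of [2]. The one-step estimates are proved in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|T\|_p=(\mathbb E|T|^p)^{1/p}$. The variable $g$ is standard normal, with density $\phi$. The letter $K$ denotes constants that may change from line to line and depend only on their subscripts. For $\Gamma\succeq0$, let $\mathcal E(\Gamma)=\{\Gamma^{1/2}x:|x|\le1\}$. Thus $x\in\mu\mathcal E(\Gamma)$ if and only if $(v^\top x)^2\le\mu^2v^\top\Gamma v$ for all $v$.

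## 2 Preliminary

### 2.1 Pufferfish privacy

Let $\mathsf D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$ and $\mathsf D_\infty(P\|Q)=\log\operatorname{ess\,sup}(p/q)$. An output $Y$ is *$(\alpha,\epsilon)$-pufferfish private* on a set $\mathbb S$ of secret pairs if
$$\mathsf D_\alpha(P_{Y|s}\|P_{Y|s'})\le\epsilon\qquad\text{for all }(s,s')\in\mathbb S,\text{ in both orders.}$$
The case $\alpha=\infty$ is pure pufferfish privacy [1]. Finite $\alpha$ gives the Rényi version [6].

### 2.2 Tools

We use data processing, the joint convexity of $\int p^\alpha q^{1-\alpha}$, and three further standard facts.

*Change of measure.* With $\chi^2(P\|Q)=\int(p-q)^2/q$, Cauchy–Schwarz gives
$$(\mathbb E_Pf-\mathbb E_Qf)^2\le\chi^2(P\|Q)\,\mathbb E_Qf^2.\tag{1}$$

*Hájek's projection* [18]. Let $D_1,\dots,D_n$ be independent, and let $T$ be centered and square integrable. Then $T-\sum_i\mathbb E[T|D_i]$ is uncorrelated with every square-integrable function of a single $D_i$. In particular, $\mathbb E|T|^2\ge\sum_i\mathbb E|\mathbb E[T|D_i]|^2$.

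*Talagrand's inequality* [21]. If $Q$ is normal on $\mathbb R$ with variance at most 1, the quadratic Wasserstein distance satisfies $\mathcal W_2(P,Q)^2\le2\,\mathrm{KL}(P\|Q)\le2\chi^2(P\|Q)$. On $\mathbb R$, this distance is attained by the monotone coupling.

## 3 Multi-user System

There are $n\ge3$ users with independent records $D_1,\dots,D_n$. Their laws form the prior, which the curator and the adversary both know. The query is
$$X=\sum_iW_i,\qquad W_i=f_i(D_i)\in\mathbb R^d,\qquad|W_i|\le1.$$
An absent user has the record $\perp$ and contributes $0$. Put $\bar W_i=W_i-\mathbb EW_i$, $\bar X=X-\mathbb EX$ and $\Sigma=\operatorname{Cov}X$.

### 3.1 Secret

The secret $S_i$ of user $i$ is a function of $D_i$. It takes finitely many values, each with positive probability. The set $\mathbb S$ contains every pair of values of every $S_i$. We write
$$m_i(s)=\mathbb E[\bar W_i\mid S_i=s].$$
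The secret sets of [2] correspond to the following choices.

| Secret set | Secret $S_i$ |
|---|---|
| $\mathbb S_{a,b}\cup\mathbb S_{a,\perp}$, over all values | the reported value, or $\perp$ |
| $\mathbb S_{P,\perp}$ | whether user $i$ is present |
| $\mathbb S_{P,Q}$ | a class label that determines whether $W_i\sim P_i$ or $W_i\sim Q_i$ |

A *mechanism* is any randomized map from the whole database to $Y\in\mathbb R^d$. Let $\mathrm{Err}_\alpha(\epsilon)$ be the infimum of $\mathbb E|Y-X|^2$, under the prior, over all $(\alpha,\epsilon)$-pufferfish private mechanisms.

### 3.2 The convex program

A *design* consists of centered functions $H_i=H_i(D_i)\in\mathbb R^d$ and a matrix $\Lambda\succeq0$. Put
$$V=\sum_i\operatorname{Cov}H_i,\qquad\Gamma=V+\Lambda,\qquad a_i(s)=\mathbb E[H_i\mid S_i=s].$$
The design has *level* $\mu$ if
$$a_i(s)-a_i(s')\in\mu\,\mathcal E(\Gamma)\qquad\text{for all }i,s,s'.\tag{2}$$
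Averaging over $s'$ shows that then also $a_i(s)\in\mu\mathcal E(\Gamma)$. The *cost* of the design is
$$\sum_i\mathbb E|\bar W_i-H_i|^2+\operatorname{tr}\Lambda=\operatorname{tr}\Sigma+\operatorname{tr}\Gamma-2\sum_i\mathbb E[\bar W_i^\top H_i].\tag{3}$$
Let $U(\mu)$ be the infimum of the cost over designs of level $\mu$.

This program is convex in $(H,\Gamma)$. For finite record alphabets it is a semidefinite program, by Schur complements. The zero design gives $U(\mu)\le n$. The design $H_i=\bar W_i$, $\Lambda=4I/\mu^2$ gives $U(\mu)\le4d/\mu^2$.

## 4 Gaussian Transport Mechanism

If $\sum_iH_i$ were Gaussian, with a covariance that did not depend on the secret, then (2) would ensure privacy after adding $\mathcal N(0,\Lambda)$ noise. A real sum also leaks through higher moments and through arithmetic structure. The next theorem removes both kinds of leakage.

**Theorem 1.** *Consider a design of level $\mu$ with $|H_i|\le1$ and $\operatorname{tr}\Lambda\le n$. Let $\lambda\in[1/n,1]$ and $\sigma=48\lambda^{-1}\log n$. There is a mechanism whose output $Z$ has law exactly $\mathcal N(0,\Gamma+\sigma^2I)$ and has the following properties.*

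*(a) $Z=\sum_iH_i+N+\xi$, where $N\sim\mathcal N(0,\Lambda)$ is independent of the database and $\|\xi\|_2\le K\lambda^{-1}\sqrt d\log n$.*

*(b) The law of $Z$ given $S_i=s$ has density $1+r_{i,s}$ with respect to the law of $Z$, where*
$$|r_{i,s}|\le\min\{\tfrac14,\ 24\mu\sqrt{\log n}\},\qquad\|r_{i,s}(Z)\|_3\le K\mu.$$

*(c) $\|r_{i,s}(Z)-r_{i,s'}(Z)\|_2\le(1+K\lambda)\mu$ for all $i,s,s'$.*

### 4.1 Construction

Let $t=6\sqrt{\log n}$, so that $t\le\sigma/8$ and $\Pr(|g|>t)\le n^{-18}$. For $0\le k\le n$, put
$$\Gamma_k=\tfrac knV+\Lambda+\sigma^2I,\qquad\langle x,z\rangle_k=x^\top\Gamma_k^{-1}z,\qquad M_k=\tfrac1nV\Gamma_k^{-1}.$$
Write $|x|_k^2=\langle x,x\rangle_k$, and let $\phi_k$ be the density of $\mathcal N(0,\Gamma_k)$. Since $V\preceq nI$, for $k\ge1$ we have
$$\tfrac1nV\preceq\frac{\Gamma_k}{k+\sigma^2},\qquad\Gamma_{k-1}\succeq\tfrac12\Gamma_k,\qquad|H_i|_k\le\frac1\sigma,\qquad|a_i(s)|_k\le\mu\sqrt{\frac nk}.\tag{4}$$

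For $h>0$, let $\ell_h(x)=hx\,\mathbf 1\{|hx|\le\frac12\}$. Let $T_h$ be the increasing map that sends the density $\phi$ to the density $(1+\ell_h)\phi$.

The mechanism draws a uniform permutation $\pi$ of the users and keeps it hidden. It starts from $Z_0=N+N'$, where $N\sim\mathcal N(0,\Lambda)$ and $N'\sim\mathcal N(0,\sigma^2I)$ are independent. At step $k=1,\dots,n$ it treats user $i=\pi(k)$, with secret $S_i=s$, in three operations.

**Expand.** Set $Z^-=(I-M_k)^{-1/2}Z_{k-1}$. This linear map sends $\phi_{k-1}$ to $\phi_k$.

**Move.** With $h=|H_i|_k$ and $y=\langle H_i,Z^-\rangle_k/h$, set
$$Z^+=Z^-+\frac{T_h(y)-y}{h}\,H_i.$$
If $H_i=0$, set $Z^+=Z^-$. When $Z^-\sim\phi_k$ is independent of $D_i$, the density of $Z^+$ given $D_i$ is
$$\bigl(1+\ell_h(\langle H_i,z\rangle_k/h)\bigr)\phi_k(z).\tag{5}$$
Denote the average of this density given $S_i=s$ by $(1+\rho_s^+)\phi_k$.

**Repair.** Let $\Omega_s=\{z:|\langle a_i(s),z\rangle_k|\le t|a_i(s)|_k\}$, and define
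$$c_s(z)=\langle a_i(s),z\rangle_k\mathbf 1_{\Omega_s}(z),\qquad\rho_{i,s,k}=c_s-\sum_{s'}\Pr(S_i=s')\,c_{s'}.$$
Keep $Z_k=Z^+$ with probability $\min\{1,(1+\rho_{i,s,k})/(1+\rho_s^+)\}$, evaluated at $Z^+$. Otherwise redraw $Z_k$ from the density proportional to $(\rho_{i,s,k}-\rho_s^+)_+\phi_k$.

The output is $Z=Z_n$.

### 4.2 Exact Gaussianity

The function $\rho_{i,s,k}$ is odd and bounded by $2t/\sigma\le\frac14$. So $(1+\rho_{i,s,k})\phi_k$ is a probability density, and the repair makes it the density of $Z_k$ given $S_i=s$. Its average over $s$ is $\phi_k$. By induction,
$$Z_k\sim\mathcal N(0,\Gamma_k)\text{ for every fixed }\pi,\quad\text{so each }Z_k\text{ is independent of }\pi.\tag{6}$$

Every truncation above discards an event of Gaussian probability at most $n^{-16}$. On such an event, a standard normal variable has $L^1$ norm at most $n^{-8}$ and $L^2$ norm at most $2n^{-4}$. Since $\mathbb Ea_i(S_i)=0$, it follows that $\|\rho_s^+-\rho_{i,s,k}\|_{L^1(\phi_k)}\le3n^{-8}/\sigma$, and that
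$$\Pr(\text{redraw at step }k\mid\pi)\le n^{-8},\qquad\|\rho_{i,s,k}-\langle a_i(s),\cdot\rangle_k\|_{L^2(\phi_k)}\le4n^{-4}\mu\sqrt{n/k}.\tag{7}$$

### 4.3 Analysis

We analyze the process backwards in time. Let $\mathcal G_k$ be the $\sigma$-field generated by $Z_k,\dots,Z_n$ and by the identities and records of the users treated after step $k$. Put
$$e_k=Z_k-Z_{k-1}-H_{\pi(k)},\qquad e_k'=(I-M_k)Z_k-Z_{k-1}.$$
The first increment controls the error, and the second controls the leakage. For $v\in\mathbb R^d$, let
$$\tau_k(v)^2=v^\top\Gamma_kv,\qquad w_k(v)^2=\frac1n\sum_i\mathbb E\bigl[(v^\top H_i)^2|H_i|_k^2\bigr].$$

**Lemma 1.** *For all $v$ and $1\le k\le n$:*

*(i) $\|v^\top e_k\|_2\le K(w_k(v)+n^{-2}\tau_k(v))$.*

*(ii) Both $\mathbb E[v^\top e_k|\mathcal G_k]$ and $\mathbb E[v^\top e_k'|\mathcal G_k]$ have $L^2$ norm at most $K(k^{-1/2}w_k(v)+n^{-2}\tau_k(v))$.*

*(iii) Conditionally on any value of $\pi$, $\|v^\top e_k'\|_2\le K(\sigma^{-1}+n^{-2})\tau_k(v)$.*

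The lemma is proved in the Appendix.

*Proof of Theorem 1.* **(a)** We have $\xi=N'+\sum_ke_k$. Summing over an orthonormal basis gives
$$\sum_vw_k(v)^2\le\operatorname{tr}M_k\le d/k,\qquad\sum_v\tau_k(v)^2\le2n+d\sigma^2.$$
Since $e_k$ is $\mathcal G_{k-1}$-measurable, the variables $e_k-\mathbb E[e_k|\mathcal G_k]$ are orthogonal. Apply Lemma 1(i) to them, and apply Lemma 1(ii) with the triangle inequality to the conditional means. This gives
$$\|\xi\|_2\le\sigma\sqrt d+K\Bigl(\sum_k\frac dk\Bigr)^{1/2}+K\sum_k\frac{\sqrt d}k+\frac Kn\sqrt{2n+d\sigma^2}\le K\lambda^{-1}\sqrt d\log n.$$

**(b)** Fix $i$ and $s$, and let $J=\pi^{-1}(i)$ be the position of user $i$. Given $\pi$, the steps after $J$ form a Markov kernel that does not involve $D_i$. Conditioning on $S_i=s$ multiplies the density of $Z_J$ by $1+\rho_{i,s,J}$. Therefore, with expectations under the prior,
$$r_{i,s}(Z)=\mathbb E[\rho_{i,s,J}(Z_J)\mid Z].\tag{8}$$
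By (6), $Z$ is independent of $\pi$. So Minkowski's and Jensen's inequalities give, for any random variable $T$ and $1\le p\le\infty$,
$$\|\mathbb E[T|Z]\|_p\le\mathbb E_\pi\|T\|_{L^p(\Pr(\cdot|\pi))}.\tag{9}$$
By (4), $\rho_{i,s,k}$ is bounded by $2t\mu\sqrt{n/k}$, and its $L^3(\phi_k)$ norm is at most $2\|g\|_3\,\mu\sqrt{n/k}$. Since $J$ is uniform, $\mathbb E\sqrt{n/J}\le2$. Now (8) and (9) prove (b).

**(c)** Let $a=a_i(s)$, $L_k=\langle a,Z_k\rangle_k$ and $v_k=\Gamma_{k-1}^{-1}a$. By (7)–(9),
$$\|r_{i,s}(Z)-\mathbb E[L_J|Z]\|_2\le8n^{-4}\mu.$$
We have $L_k-L_{k-1}=v_k^\top e_k'$, so
$$L_n-L_J=\sum_k\mathbf 1\{J\le k\}\,v_k^\top e_k'-v_J^\top e_J'.$$
By (4), $\tau_k(v_k)\le2\mu\sqrt{n/k}$ and $w_k(v_k)\le\tau_k(v_k)/(\sigma\sqrt k)$.

Both $Z$ and the event $\{J\le k\}$ are $\mathcal G_k$-measurable. Conditioning first on $\mathcal G_k$, and then using (9), Cauchy–Schwarz and Lemma 1(ii), we get
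$$\bigl\|\mathbb E[\mathbf 1\{J\le k\}v_k^\top e_k'\mid Z]\bigr\|_2\le\sqrt{\frac kn}\,\bigl\|\mathbb E[v_k^\top e_k'|\mathcal G_k]\bigr\|_2\le K\mu\Bigl(\frac1{\sigma k}+\frac1{n^2}\Bigr).$$
These bounds sum to at most $K\lambda\mu$. By (9) and Lemma 1(iii), also $\|\mathbb E[v_J^\top e_J'|Z]\|_2\le K\lambda\mu$. Hence
$$\|r_{i,s}(Z)-\langle a_i(s),Z\rangle_n\|_2\le K\lambda\mu.$$
Finally, $\langle a_i(s)-a_i(s'),Z\rangle_n$ has $L^2$ norm $|a_i(s)-a_i(s')|_n$, which is at most $\mu$ by (2). ∎

## 5 Minimum Error

### 5.1 Necessary condition

Every private mechanism yields a design. For small budgets, that design has nearly the same cost as the mechanism's error.

**Theorem 2.** *For every $\epsilon\ge0$, $U(e^\epsilon-1)\le\mathrm{Err}_\infty(\epsilon)$. For $2\le\alpha<\infty$,*
$$U\bigl(\kappa\sqrt{1+3\kappa}\bigr)\le(1+3\kappa)\,\mathrm{Err}_\alpha(\epsilon)+3\kappa d,\qquad\text{where }\kappa^2=\frac{2(e^{(\alpha-1)\epsilon}-1)}{\alpha(\alpha-1)}.$$

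*Proof.* Let $Y$ be private. Put $T=\mathbb E[\bar X|Y]$ and $\Gamma=\operatorname{Cov}T\preceq\Sigma$. Then
$$\mathbb E|Y-X|^2\ge\mathbb E|T-\bar X|^2=\operatorname{tr}(\Sigma-\Gamma).$$
Define $H_i=\mathbb E[T|D_i]$ and $\Lambda=\operatorname{Cov}(T-\sum_iH_i)$. By Hájek's projection, $V+\Lambda=\Gamma$, and the cost of this design is $\mathbb E|T-\bar X|^2$. Also $a_i(s)=\mathbb E[T|S_i=s]$.

Fix $i$. Let $p_s$ be the density of $Y$ given $S_i=s$, and let $p$ be the density of $Y$, which is a mixture of the $p_s$. Write $\delta=a_i(s)-a_i(s')$.

*Pure privacy.* We have $|p_s-p_{s'}|\le(e^\epsilon-1)\min_{s''}p_{s''}\le(e^\epsilon-1)p$. Hence
$$|v^\top\delta|\le(e^\epsilon-1)\,\mathbb E|v^\top T|\le(e^\epsilon-1)\sqrt{v^\top\Gamma v},$$
so the design has level $e^\epsilon-1$.

*Rényi privacy.* For $L=e^x$,
$$\frac{L^\alpha+L^{1-\alpha}-L-1}{\alpha(\alpha-1)}=2\sqrt L\sum_{j\ge1}\frac{x^{2j}}{(2j)!}\cdot\frac{(\alpha-\frac12)^{2j}-4^{-j}}{(\alpha-\frac12)^2-4^{-1}},$$
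which is nondecreasing in $\alpha$. Take $L=p_s/p_{s'}$, integrate against $p_{s'}$, and compare the orders $2$ and $\alpha$. This gives
$$\chi^2(p_s\|p_{s'})+\chi^2(p_{s'}\|p_s)\le2\kappa^2.$$
By convexity, $\chi^2(p_{s'}\|p)\le2\kappa^2$ for every $s'$. Order the pair so that $\chi^2(p_s\|p_{s'})\le\kappa^2$. Two applications of (1) give
$$(v^\top\delta)^2\le\kappa^2\,\mathbb E[(v^\top T)^2\mid S_i=s']\le\kappa^2\Bigl(v^\top\Gamma v+\sqrt2\,\kappa\,\|v^\top T\|_4^2\Bigr).$$
By Jensen's inequality, independence and $|\bar W_i|\le2$,
$$\|v^\top T\|_4^4\le\|v^\top\bar X\|_4^4\le3(v^\top\Sigma v)^2+4|v|^2v^\top\Sigma v\le3\bigl(v^\top(\Sigma+I)v\bigr)^2.$$
It follows that
$$(v^\top\delta)^2\le\kappa^2(1+3\kappa)\,v^\top\bigl(\Gamma+3\kappa(\Sigma-\Gamma+I)\bigr)v.$$
Adding $3\kappa(\Sigma-\Gamma+I)$ to $\Lambda$ therefore gives a design of level $\kappa\sqrt{1+3\kappa}$. Its cost is $(1+3\kappa)\operatorname{tr}(\Sigma-\Gamma)+3\kappa d$. ∎

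### 5.2 Main theorem

**Theorem 3.** *Let $0<\gamma<1$. For every system of Section 3 and every $\epsilon\ge0$, the following hold.*

*(a) For $2\le\alpha<\infty$ and $\mu=\sqrt{2\epsilon/\alpha}$,*
$$(1-\gamma)\,U\bigl((1+\gamma)\mu\bigr)-K_{\alpha,\gamma}d\ \le\ \mathrm{Err}_\alpha(\epsilon)\ \le\ (1+\gamma)\,U\bigl((1-\gamma)\mu\bigr)+K_{\alpha,\gamma}\,d\log^2n.$$

*(b) For pure pufferfish privacy,*
$$U(e^\epsilon-1)\ \le\ \mathrm{Err}_\infty(\epsilon)\ \le\ (1+\gamma)\,U\Bigl(\frac{\epsilon}{50\sqrt{\log n}}\Bigr)+K_\gamma\,d\log^2n.$$

*Proof.* **Lower bounds.** Adding $\mathcal N(0,4I/\mu^2)$ noise to $X$ is $(\alpha,\epsilon)$-private. Indeed, changing one record moves $X$ by at most 2, so the Gaussian Rényi divergence is at most $\alpha\mu^2/2$, and joint convexity applies. Thus $\mathrm{Err}_\alpha(\epsilon)$ and $U(\mu)$ are both at most $4d/\mu^2$.

It therefore suffices to prove (a) for $\epsilon\le\epsilon_0(\alpha,\gamma)$. For small $\epsilon_0$ we have $3\kappa\le\gamma$ and $\kappa\sqrt{1+3\kappa}\le(1+\gamma)\mu$. Both lower bounds now follow from Theorem 2.

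**Making a design bounded.** Take a design of some level $\mu'$ and cost $u\le n$. Let $B=64/\gamma$. Write $H_i=a_i+b_i$ and $\bar W_i=m_i+o_i$, where $a_i=a_i(S_i)$ and $m_i=m_i(S_i)$. Then $|m_i|,|o_i|\le2$, and
$$\mathbb E|\bar W_i-H_i|^2=\mathbb E|m_i-a_i|^2+\mathbb E|o_i-b_i|^2.$$
Put $\tilde a_i=a_i\mathbf 1\{|a_i|\le B\}$, $\tilde b_i=b_i\mathbf 1\{|b_i|\le B\}$ and
$$H_i'=(\tilde a_i-\mathbb E\tilde a_i)+(\tilde b_i-\mathbb E[\tilde b_i|S_i]).$$
Then $|H_i'|\le4B$ and $\operatorname{Cov}H_i'\preceq\operatorname{Cov}H_i$. Choose $\Lambda'\succeq\Lambda$ so that $\Gamma$ is unchanged.

Each difference $\tilde a_i(s)-\tilde a_i(s')$ equals $a_i(s)-a_i(s')$, $a_i(s)$, $-a_i(s')$ or $0$. So the new design still has level $\mu'$.

If $|a_i|>B$, then $|m_i-a_i|\ge|a_i|/2$, and hence $|a_i|\le4|m_i-a_i|^2/B$. The same holds for $b_i$ and $o_i$. By (3), the cost rises by
$$2\sum_i\mathbb E\bigl[m_i^\top(a_i-\tilde a_i)+o_i^\top(b_i-\tilde b_i)\bigr]\le\frac{16u}B=\frac{\gamma u}4.$$

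**Error.** Apply Theorem 1 to $H_i'/(4B)$ and $\Lambda'/(4B)^2$, and release $Y=\mathbb EX+4BZ$. The variable $\sum_i(H_i'-\bar W_i)+4BN$ has second moment equal to the cost of the new design. Hence
$$\|Y-X\|_2\le\sqrt{(1+\gamma/4)u}+KB\lambda^{-1}\sqrt d\log n,$$
and so $\mathbb E|Y-X|^2\le(1+\gamma)u+K_\gamma\lambda^{-2}d\log^2n$.

**Pure privacy.** Take $\lambda=1$ and $\mu'=\epsilon/(50\sqrt{\log n})$. For $0\le x\le\frac14$ we have $\log\frac{1+x}{1-x}\le2.05x$. By Theorem 1(b), every log-likelihood ratio is at most $2.05\cdot24\mu'\sqrt{\log n}\le\epsilon$.

**Rényi privacy.** Take $\mu'=(1-\gamma)\mu$. For $|r|,|r'|\le\frac14$, Taylor's theorem gives
$$(1+r)^\alpha(1+r')^{1-\alpha}\le1+\alpha r+(1-\alpha)r'+\tfrac{\alpha(\alpha-1)}2(r-r')^2+K_\alpha(|r|^3+|r'|^3).$$
Apply this to $r_{i,s}(Z)$ and $r_{i,s'}(Z)$, which have mean zero. By Theorem 1(b) and (c),
$$\mathsf D_\alpha(P_{Y|s}\|P_{Y|s'})\le\tfrac\alpha2(1+K\lambda)^2\mu'^2+K_\alpha\mu'^3.$$
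This is at most $\alpha\mu^2/2=\epsilon$ when $\lambda$ is a small absolute multiple of $\gamma$ and $\epsilon_0$ is small. If this $\lambda$ is below $1/n$, release $\mathbb EX$ instead, at error at most $n\le K_\gamma$.

Letting $u$ decrease to $U(\mu')$ completes the proof. ∎

The value $U(\mu)$ can be of order $\min\{n,d/\mu^2\}$. The additive term does not grow as $\epsilon\to0$, so part (a) is most informative for small budgets.

**Remark 1 (an additive term of order $d$ is needed).** For each coordinate vector, take $m\ge4/\mu^2$ users who report that vector and one user who reports half of it. Everyone is present with probability $\frac12$, and presence is the secret. Then $\Sigma\succeq\frac m4I$, so $U(\mu)=0$.

However, an estimate of a coordinate with error below $\frac14$ reveals whether its special user is present. If $\epsilon\le\frac12$, Pinsker's inequality shows that any guess of this bit is wrong with probability at least $\frac14$. Hence $\mathrm{Err}_\alpha(\epsilon)\ge d/64$ for all $2\le\alpha\le\infty$.

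**Remark 2 (the factor $\sqrt{\log n}$ is needed).** Let $W_i=S_i$ be uniform on $\{\pm1\}$, and let $\epsilon=\sqrt{(\log n)/n}$. Then $U(2\epsilon/\sqrt{\log n})=U(2/\sqrt n)=0$. Pure privacy forces $|\mathbb E[X|Y]|\le n\epsilon/2$. The binomial tail then gives
$$\mathrm{Err}_\infty(\epsilon)\ge\mathbb E(|X|-n\epsilon/2)_+^2=n^{7/8-o(1)}.$$

### 5.3 Closed form

Define
$$R(\mu)=\sum_i\mathbb E\,\operatorname{dist}^2\bigl(m_i(S_i),\ \mu\,\mathcal E(\Sigma)\bigr).$$

**Proposition 1.** *For all $\mu\ge0$, $R(\mu)\le U(\mu)\le2R(\mu/3)$.*

*Proof.* Take a design of level $\mu$. Let $T=\sum_iH_i+N$, with $N\sim\mathcal N(0,\Lambda)$ independent of the records. The cost of the design is $\mathbb E|\bar X-T|^2$.

Let $GT$ be the best linear predictor of $\bar X$ from $T$. Then $G\Gamma G^\top\preceq\Sigma$, so $Ga_i(s)\in\mu\mathcal E(\Sigma)$. Hájek's projection onto the independent variables $S_i$ gives
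$$\mathbb E|\bar X-T|^2\ge\mathbb E|\bar X-GT|^2\ge\sum_i\mathbb E|m_i(S_i)-Ga_i(S_i)|^2\ge R(\mu).$$

Conversely, let $b_i$ be $m_i(S_i)$ minus its nearest point in $\frac\mu3\mathcal E(\Sigma)$. Take $H_i=\bar W_i-(b_i-\mathbb Eb_i)$ and $\Lambda=\sum_i\operatorname{Cov}b_i$. The cost is $2\operatorname{tr}\Lambda\le2R(\mu/3)$. Also $\Sigma\preceq2(V+\Lambda)$. The differences in (2) therefore lie in $\frac{2\mu}3\mathcal E(\Sigma)\subseteq\mu\mathcal E(\Gamma)$. ∎

In this formula, each user is charged for the part of their conditional mean that lies outside the ellipsoid. The other users enter only through $\Sigma$.

## 6 Pufferfish Privacy on Different $\mathbb S$

### 6.1 Values and absence: $\mathbb S_{a,b}\cup\mathbb S_{a,\perp}$

Here $R(\mu)=\sum_i\mathbb E\operatorname{dist}^2(\bar W_i,\mu\mathcal E(\Sigma))$, so only outlying reports are charged.

Since $U(\mu)\le4d/\mu^2$, Theorem 3(b) always gives pure privacy at error $O(d\epsilon^{-2}\log n+d\log^2n)$, however large the alphabet. By comparison, Laplace noise calibrated to the $\ell_1$ diameter of the unit ball has error of order $d^2/\epsilon^2$.

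### 6.2 Presence: $\mathbb S_{P,\perp}$

For identical scalar users with a binary secret, the program can be solved exactly.

**Proposition 2.** *Let $d=1$, let the users be identically distributed, and let $S_i$ be binary with probabilities $\zeta$ and $1-\zeta$. Write $\operatorname{Var}X=A+B>0$, where $A=n\,\mathbb E[m_1(S_1)^2]$. Define $\theta,\varphi\in[0,\frac\pi2]$ by*
$$\sin^2\theta=\frac A{A+B},\qquad\sin^2\varphi=\min\{1,\ n\zeta(1-\zeta)\mu^2\}.$$
*Then $U(\mu)=\operatorname{Var}(X)\,\sin^2\bigl((\theta-\varphi)_+\bigr)$.*

*Proof.* For a design, define $p,q\ge0$ by $p^2=\sum_i\mathbb E[a_i(S_i)^2]$ and $q^2=\Gamma-p^2$. Condition (2) gives $p^2\le n\zeta(1-\zeta)\mu^2\Gamma$. So $(p,q)$ lies in the cone $p^2\le(p^2+q^2)\sin^2\varphi$.

By (3) and Cauchy–Schwarz, the cost is at least $(\sqrt A-p)^2+(\sqrt B-q)^2$. The minimum of this expression over the cone is the stated value. It is attained by rescaling $m_i(S_i)$ and $\bar W_i-m_i(S_i)$ by factors common to all users. If $B=0$, use $\Lambda=q^2$ in place of the second rescaling. ∎

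Suppose each user is present with probability $\zeta$ and then reports a value with mean $\eta$ and variance $\nu$. Then $A=n\zeta(1-\zeta)\eta^2$ and $B=n\zeta\nu$. At the Rényi level $\mu^2=2\epsilon/\alpha$, the value $U(\mu)$ vanishes exactly when
$$n\zeta\bigl(\nu+(1-\zeta)\eta^2\bigr)\ge\frac{\alpha\eta^2}{2\epsilon}.$$
With Theorem 3(a), this shows how the minimum error depends on the presence probability and on the Rényi order, the two dependences asked about in [2].

### 6.3 Distributions: $\mathbb S_{P,Q}$

No transport distance between $P_i$ and $Q_i$ appears in the program. At $\epsilon=0$ the result is especially simple.

**Corollary 1.** *For every system of Section 3, with $R(0)=\sum_i\mathbb E|m_i(S_i)|^2$,*
$$\sqrt{R(0)}\le\sqrt{\mathrm{Err}_\infty(0)}\le\sqrt{R(0)}+K\sqrt d\log n.$$

*Proof.* The lower bound follows from Theorem 2 and Proposition 1. For the upper bound, apply Theorem 1 with $H_i=\frac12(\bar W_i-m_i(S_i))$, $\Lambda=0$, $\mu=0$ and $\lambda=1$. Release $\mathbb EX+2Z$. ∎

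For small alphabets and equal means, the curator does not need to see the class label.

**Corollary 2.** *Suppose each $W_i$ takes at most $n$ values. There is a mechanism that reads only $W_1,\dots,W_n$, has error at most $Kd\log^2n$, and has the following property. For every $i$ and all laws $P,Q$ on the support of $W_i$ with equal means, the output has the same law under $W_i\sim P$ as under $W_i\sim Q$, when the other users follow the prior.*

*Proof.* Run the mechanism with $S_i=W_i$, $H_i=\bar W_i/2$, $\Lambda=0$ and $\lambda=1$, and replace each $\Omega_s$ by $\bigcap_{s'}\Omega_{s'}$. Release $\mathbb EX+2Z$.

The intersection is symmetric, is contained in $\Omega_s$, and has Gaussian probability at least $1-n^{-17}$. So the proof of Theorem 1 is unchanged. Now $\rho_{i,s,k}$ is linear in $a_i(s)=(s-\mathbb EW_i)/2$, and by (8) so is $r_{i,s}$. Its average over $s\sim P$ depends only on the mean of $P$. ∎

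**Example.** The distributions $(0.4,0.1,0,0.1,0.4)$ and $(0,0.05,0.9,0.05,0)$ on $\{1,\dots,5\}$ are treated in [2] with Laplace scale $2/\epsilon$, which has error $8/\epsilon^2$. Both have mean 3. Suppose each of $n\ge5$ users follows one of them at random. After rescaling, Corollary 2 hides each user's class with $\epsilon=0$ at error $O(\log^2n)$.

No data-independent additive noise achieves $\epsilon=0$ here. The characteristic functions of the noise and of the other users are nonzero near the origin. The characteristic functions of the two distributions would therefore agree near the origin, and hence everywhere by analyticity.

## 7 Conclusion

For bounded sums of independent records under one known prior, the minimum error of pufferfish privacy is governed by a convex program in first and second moments. Up to an additive $O(d\log^2n)$, the program is sharp for Rényi privacy of fixed order $\alpha\ge2$ and for perfect privacy. For pure privacy with $\epsilon\le1$, it is correct to within a factor $O(\sqrt{\log n})$ in the level.

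The guarantees concern one user's secret at a time, and the mechanism uses the prior exactly. They do not cover an adversary who holds a different prior or knows some of the records. Extending the characterization to families of priors is the main open problem. It also remains to close the gap between $d$ and $d\log^2n$, and to find a formula for pure privacy that is exact up to constants.

## Appendix A: One Step of the Mechanism

**Lemma 2.** *For $0<h\le\frac18$, $\ \|T_h(g)-h-(1-\frac{h^2}2)g\|_2\le Kh^3$.*

*Proof.* Let $L_h\phi$ be the density of $\mathcal N(h,(1-h^2/2)^2)$. Expanding in $h$ gives $\log L_h(x)=hx-\frac12h^2x^2+O(h^3)$. So the second-order Taylor polynomial of $L_h$ in $h$ is $1+hx$.

For $h\le\frac18$, the explicit formula for $L_h$ gives $L_h^{\pm1}\le Ke^{x^2/50}$ and $|\partial_h^3L_h|\le K(1+x^6)e^{x^2/50}$. Also $|\ell_h(x)-hx|\le4|hx|^3$. Hence
$$\chi^2\bigl((1+\ell_h)\phi\,\|\,L_h\phi\bigr)=\int\frac{(1+\ell_h-L_h)^2}{L_h}\,\phi\le Kh^6.$$
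The norm in the lemma is the cost of the monotone coupling of these two laws. Talagrand's inequality completes the proof. ∎

The next lemma is a linearized Gaussian Brascamp–Lieb inequality (compare [22]). It keeps the drift estimate free of the dimension.

**Lemma 3.** *Let $H\in\mathbb R^d$ be random with $\mathbb EHH^\top\preceq\beta I$. Let $q_H\in L^2(\phi)$, with $q_0=0$. Put $Q(z)=\mathbb E\,q_H(H^\top z/|H|)$. For a standard Gaussian vector $G$, and with $0/0=0$,*
$$\operatorname{Var}Q(G)\le\beta\,\mathbb E\bigl[\|q_H\|_{L^2(\phi)}^2/|H|^2\bigr].$$

*Proof.* Let $q_{H,j}$ be the coefficients of $q_H$ in the orthonormal Hermite basis, and let $\hat H=H/|H|$. The degree-$j$ part of $Q$ has norm $|\mathbb E[q_{H,j}\hat H^{\otimes j}]|$.

Let $j\ge1$, and let $B$ be a tensor of unit Euclidean norm, viewed as a $d^{j-1}\times d$ matrix. Then $|H|\,|\langle B,\hat H^{\otimes j}\rangle|\le|BH|$ and $\mathbb E|BH|^2\le\beta$. By Cauchy–Schwarz,
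$$\langle B,\mathbb E[q_{H,j}\hat H^{\otimes j}]\rangle^2\le\beta\,\mathbb E[q_{H,j}^2/|H|^2].$$
Maximize over $B$ and sum over $j\ge1$. ∎

*Proof of Lemma 1.* Change coordinates linearly so that $\Gamma_k=I$. Write $H=H_{\pi(k)}$, $h=|H|\le1/\sigma$ and $w=w_k(v)$. Then $\tau_k(v)=|v|$, and
$$M:=M_k=\mathbb EHH^\top\preceq\frac I{k+\sigma^2},\qquad|Mv|=|\mathbb E[(v^\top H)H]|\le w.$$
Let $A=(I-M)^{1/2}$, so that $Z_{k-1}=AZ^-$.

**The repair.** Put $\Delta=Z_k-Z^+$. Given $\pi$, the densities of $Z^-$, $Z^+$ and $Z_k$ are at most $\frac32\phi_k$. By (7) and Hölder's inequality, conditionally on $\pi$,
$$\|v^\top\Delta\|_2\le Kn^{-2}|v|.\tag{10}$$

**The move.** Let $x=T_h(y)=H^\top Z^+/h$, and define $q_h(x)=(x-T_h^{-1}(x)-h)/h$. Then
$$\Theta:=Z^+-Z^--H=q_h(x)H.$$
Given $H$, Lemma 2 yields
$$\|x-y\|_2\le Kh,\qquad\|q_h(x)+\tfrac12hx\|_2\le Kh^2.\tag{11}$$
In particular, $\|v^\top\Theta\|_2\le Kw$.

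**Part (iii).** We have
$$e_k'=(I-M-A)Z_k+A\Delta+A(Z^+-Z^-).$$
The first matrix has norm at most $\sigma^{-2}$, and $|Z^+-Z^-|=|x-y|$. So (10) and (11) give (iii).

**Part (i).** We have
$$e_k=\Theta+\tfrac12MZ_k+\Bigl[(I-A-\tfrac12M)Z_k+A\Delta-(I-A)(Z^+-Z^-)\Bigr].\tag{12}$$
For $0\le m\le1$, we have $0\le1-\sqrt{1-m}\le m$ and $0\le1-\sqrt{1-m}-\frac m2\le m^2$. So in direction $v$, the first term in the bracket has $L^2$ norm at most $|M^2v|\le w/k$.

Put $v'=(I-A)v$, so that $|v'|\le w$. By (11), the last term in the bracket has squared norm at most $Kv'^\top Mv'\le Kw^2/k$. With (10), the whole bracket has norm at most $K(k^{-1/2}w+n^{-2}|v|)$ in direction $v$. This proves (i).

**Part (ii).** Note that $e_k'=e_k+H-MZ_k$. By (12), it suffices to prove
$$\bigl\|\mathbb E[v^\top\omega|\mathcal G_k]-c\,v^\top MZ_k\bigr\|_2\le K(k^{-1/2}w+n^{-2}|v|)\tag{13}$$
for $(\omega,c)=(\Theta,-\frac12)$ and for $(\omega,c)=(H,1)$.

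In these two cases $\omega=u_h(x)H$, with $u_h=q_h$ and $u_h=1$ respectively. Write
$$(1+\ell_h(x))\,u_h(x)=c_0+c\,hx+\tilde q_h(x),$$
with $c_0=0$ in the first case and $c_0=1$ in the second. By (11) and the definition of $\ell_h$,
$$\|\tilde q_h\|_{L^2(\phi)}\le Kh^2.$$
The mean $\int\tilde q_h\phi$ equals $-\mathbb E[g^2\mathbf 1\{|hg|>\frac12\}]$ in the first case and $0$ in the second. It is at most $Kn^{-8}$ in absolute value.

Let $I_k=\{\pi(1),\dots,\pi(k)\}$. Given $(Z_k,I_k)$, the first $k$ steps are independent of the later steps. So we may replace $\mathcal G_k$ by $(Z_k,I_k)$ in (13). We test against a function $\psi$ with $\|\psi(Z_k,I_k)\|_2=1$.

We have $\|\psi(Z^+,I_k)\|_2\le2$ and $\|v^\top\omega\|_4\le K|v|$. By (7), replacing $\psi(Z_k,I_k)$ by $\psi(Z^+,I_k)$ changes $\mathbb E[\psi\,v^\top\omega]$ by at most $Kn^{-2}|v|$.

Given $I_k$, the user $\pi(k)$ is uniform in $I_k$. So (5), (6) and $\mathbb EH_i=0$ give
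$$\mathbb E[\psi(Z^+,I_k)\,v^\top\omega]=\mathbb E\Bigl[\psi(Z_k,I_k)\,\frac1k\sum_{i\in I_k}F_i(Z_k)\Bigr],$$
where
$$F_i(z)=\mathbb E\Bigl[(v^\top H_i)\Bigl(c\,H_i^\top z+\tilde q_{|H_i|}\bigl(H_i^\top z/|H_i|\bigr)\Bigr)\Bigr].$$

By Jensen's inequality, $\frac1n\sum_i\|F_i(Z_k)\|_2^2\le Kw^2$. The set $I_k$ is a uniform $k$-subset independent of $Z_k$. By the variance formula for sampling without replacement, $\frac1k\sum_{i\in I_k}F_i(Z_k)$ is within $Kw/\sqrt k$ of $\frac1n\sum_iF_i(Z_k)$ in $L^2$.

Finally,
$$\frac1n\sum_iF_i(z)-c\,v^\top Mz=\mathbb E\bigl[(v^\top H)\,\tilde q_h(H^\top z/h)\bigr].$$
The Gaussian mean of this function is at most $Kn^{-8}|v|$ in absolute value. By Lemma 3 with $\beta=1/k$, its variance is at most
$$\frac Kk\,\mathbb E[(v^\top H)^2h^2]=\frac{Kw^2}k.$$
Taking the supremum over $\psi$ proves (13). ∎

## References

[1] D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Trans. Database Syst.*, 2014.

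[2] N. Ding, S. Lu, W. Yang and Z. Zhang. Multi-user Pufferfish privacy. arXiv:2512.18632, 2025.

[3] S. Song, Y. Wang and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. *SIGMOD*, 2017.

[4] N. Ding. Kantorovich mechanism for Pufferfish privacy. *AISTATS*, 2022.

[5] W. Yang et al. Noise reduction for Pufferfish privacy: A practical noise calibration method. arXiv:2601.06385, 2026.

[6] C. Pierquin, A. Bellet, M. Tommasi and M. Boussard. Rényi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration via shift reduction lemmas. *ICML*, 2024.

[7] N. Ding, W. Yang and Z. Zhang. α-Wasserstein mechanism for Rényi Pufferfish privacy. arXiv:2605.05723, 2026.

[8] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman and A. Thakurta. Noiseless database privacy. *ASIACRYPT*, 2011.

[9] W. Zhang, O. Ohrimenko and R. Cummings. Attribute privacy: Framework and mechanisms. *FAccT*, 2022.

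[10] M. Chen and O. Ohrimenko. Protecting global properties of datasets with distribution privacy mechanisms. *AISTATS*, 2023.

[11] W. Yang et al. Rényi Pufferfish privacy with Gaussian-based priors: From single Gaussian to mixture model. arXiv:2604.23649, 2026.

[12] A. Azize and D. Basu. Some targets are harder to identify than others: Quantifying the target-dependent membership leakage. *AISTATS*, 2025.

[13] H. Wang, L. Vo, F. P. Calmon, M. Médard, K. R. Duffy and M. Varia. Privacy with estimation guarantees. *IEEE Trans. Inf. Theory*, 2019.

[14] B. Rassouli, F. E. Rosas and D. Gündüz. Data disclosure under perfect sample privacy. *IEEE Trans. Inf. Forensics Secur.*, 2020.

[15] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[16] A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.

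[17] A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.

[18] J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.*, 1968.

[19] A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, 2018.

[20] V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

[21] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[22] E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 2009.
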